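# TIGHT PAIR-IMAGE BOUNDS FOR SHARED MIN–MAX NORMALIZATION BEYOND DIFFERENCE ZONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a feature is min–max normalized across $m$ candidates, the stability of a ranking depends on the pair image: the set of normalized values that two candidates can take together. Recent work shows that this set has linear boundary complexity when the uncertainty is a difference zone containing no constant vector, and uses such zones to enclose the effect of one uncertain query. We determine how far the linear bound extends, considering compact convex domains that contain no constant vector. Suppose the raw features are linear in a query ranging over a box of fixed dimension $n\ge3$. The worst-case complexity of the exact image is then $\Theta(m^{(n+1)/2})$ for odd $n$ and $\Theta(m^{n/2}\alpha(m))$ for even $n$, where $\alpha$ is the inverse Ackermann function. Zones are also maximal: one extra linear inequality of any fixed form other than a bound or a difference raises the worst case to $\Theta(m^2)$, which is also the exact order for octagons. The number of holes, by contrast, is at most $4m^2$ for every domain considered, and this order is attained.

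## 1 INTRODUCTION

Ranking models often receive features that are rescaled by the minimum and maximum over the candidate pool. If the raw values are uncertain, every normalized value moves with the two extrema. To decide whether an outsider can overtake a selected candidate, one must know which normalized values the two can take at the same time.

For a set $K\subset\mathbb R^m$ of possible raw vectors, this information is the pair image

$$\mathcal Q_{ij}=\{(z_i(r),z_j(r)):r\in K\},\qquad z_v(r)=\frac{r_v-\min r}{\max r-\min r}.$$

Anonymous (2026) proves that its worst-case boundary complexity is $\Theta(m)$ when $K$ is defined by difference constraints and contains no constant vector. That bound supports a complete top-$k$ verifier. In the retrieval application, however, difference constraints only enclose the true domain, which is generated by one quantized query. A counterexample in the enclosure may correspond to no query. It is natural to ask whether the linear bound survives for the true domain, or at least for a tighter enclosure.

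We show that it fails in both cases and find the bounds that replace it. The starting point is that each half of a pair image is the joint range of two convex functions. Membership in such a range can be tested with four separate points, by the Poincaré–Miranda theorem. This extends the factored structure found for zones to every convex domain and gives upper bounds that match our examples.

We make three contributions. First, we determine the worst-case complexity for a shared query in every fixed dimension $n\ge3$, including an inverse Ackermann factor that appears exactly in even dimensions (Theorem 2). Second, we show that the maximum number of holes over convex domains is $\Theta(m^2)$, where the general bound for unions of convex sets gives $O(m^4)$ (Theorem 3). Third, we show that a single inequality of any new fixed form makes the complexity quadratic (Theorem 4), and that verification over octagons is at least as hard as detecting a 4-clique (Proposition 5).

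## 2 SHARED NORMALIZATION AND CONVEX UNCERTAINTY

A *domain* is a nonempty compact convex set $K\subset\mathbb R^m$. It is *signed* if it contains no constant vector. We use three classes of domains.

- A *zone* is defined by bounds $\pm r_v\le b$ and differences $r_v-r_w\le b$. Normalization ignores common translations, so the $\Theta(m)$ theorem of Anonymous (2026) covers signed rational zones in this sense.
- An *octagon* may also use inequalities $\pm(r_v+r_w)\le b$ (Miné, 2006).
- A *shared-query domain of dimension $n$* is $\{(\langle d_v,q\rangle)_{v=1}^m:q\in Q\}$, for document vectors $d_v\in\mathbb R^n$ and a box $Q\subset\mathbb R^n$.

A *role* $(a,h)$, with $a\ne h$, names a minimum and a maximum candidate. For a signed polytope, the vectors with a given role map onto a convex *role polygon*, possibly degenerate. The pair image is the union of these polygons.

A *vertex* of a closed polygonal set is a boundary point near which the set is neither a half-plane nor a line. The *complexity* of the set is its number of vertices. By planarity this also bounds the number of boundary edges, up to a constant factor. A *hole* is a bounded component of the complement.

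**From pair images to joint ranges.** Let $K$ be a signed polytope and $i\ne j$. Let $X$ be the slice $p_j=1$ of the cone generated by $\{r-r_i\mathbf 1:r\in K\}$. Put

$$f_a(p)=-p_a,\quad g_h(p)=p_h-1,\quad f=\max_a f_a,\quad g=\max_h g_h,\quad \mathcal J=(f,g)(X)\subseteq\mathbb R^2_{\ge0}.$$

The projective bijection

$$(u,v)\mapsto\left(\frac{u}{1+u+v},\frac{1+u}{1+u+v}\right)\tag{1}$$

from $\{u+v>-1\}$ to $\{x<y\}$ takes $\mathcal J$ onto $\mathcal Q_{ij}\cap\{x<y\}$. Exchanging $i$ and $j$ treats the other side of the diagonal. These are the cross-patch coordinates of Anonymous (2026).

**From joint ranges to queries.** Conversely, let $f=\max f_a$ and $g=\max g_h$ have $\ell$ affine pieces in total on $[0,1]^{n-1}$. Choose $C$ so that every piece is at least $-C$. Give candidates $i,j$ the raw values $0,1$, and give $\ell$ further candidates the values $-C-f_a(\xi)$ and $1+C+g_h(\xi)$.

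Substitute $\xi=q'/q_0$ and multiply all values by $q_0$. They become linear in

$$q=(q_0,q')\in[1,2]\times[0,1]^{n-1},\tag{2}$$

and $q'/q_0$ ranges exactly over the unit cube. Thus a translate of the joint range of $(f,g)$ is the set $\mathcal J$ of a signed shared-query domain with $\ell+2$ candidates. Further candidates can be added as copies of $i$.

**Proposition 1** (Four-point criterion). *Let $f,g$ be continuous convex functions on a convex set $X$. Then $(u,v)\in(f,g)(X)$ if and only if there are $o,p,p',w\in X$ with*

$$f(o)\le u,\qquad g(o)\le v,\qquad g(p)\le v,\qquad f(p')\le u,$$

*such that a path in $\{f\ge u\}$ joins $p$ to $w$ and a path in $\{g\ge v\}$ joins $p'$ to $w$.*

*Proof.* For necessity, take all four points equal to a preimage of $(u,v)$. For sufficiency, the segments $op$, $op'$ and the two paths form a closed curve. Since $X$ is convex, it extends to a continuous map of a square into $X$. We have $f\le u$ on the side $op'$ and $f\ge u$ on the opposite side. Likewise $g\le v$ on $op$ and $g\ge v$ on the opposite side. The Poincaré–Miranda theorem (Kulpa, 1997) states that under these sign conditions $f-u$ and $g-v$ have a common zero. □

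For a signed polytope, define four kinds of convex polyhedra in the $(u,v)$-plane, with $p$ ranging over $X$:

$$\begin{aligned}A&=\{\exists p: f(p)\le u,\ g(p)\le v\},&E_a&=\{\exists p: f_a(p)\ge u,\ g(p)\le v\},\\F_h&=\{\exists p: f(p)\le u,\ g_h(p)\ge v\},&D_{ah}&=\{\exists p: f_a(p)\ge u,\ g_h(p)\ge v\}.\end{aligned}$$

The sets $A,E_a,F_h,D_{ah}$ are closed under moves to the northeast, northwest, southeast and southwest, respectively. Proposition 1 with straight paths gives

$$\mathcal J=A\cap\bigcup_{a,h}\,(E_a\cap F_h\cap D_{ah}).\tag{3}$$

Only $D_{ah}$ depends on both extrema identities.

## 3 PAIR IMAGES BEYOND DIFFERENCE ZONES

**Why roles can cross.** Choose distinct vertices $e_1,\dots,e_k$ of the unit cube of dimension $\lceil\log_2k\rceil$, and distinct numbers $c_1,\dots,c_k\in(0,1)$. The functions

$$f_a(\xi)=1-3\|\xi-e_a\|_1,\qquad g_a=(1+2c_a)f_a-c_a^2$$

are affine on the cube. If $f_a\ge0$, then $g_a>-1$, while $f_b\le-1$ and $g_b\le-1$ for every $b\ne a$. Over $0\le u\le1$, the joint range therefore consists exactly of the lines $v=(1+2c_a)u-c_a^2$. These are tangents to one parabola, so no three are concurrent. Any two cross at $u=(c_a+c_b)/2\in(0,1)$. They enclose $\binom{k-1}{2}$ holes.

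This example already excludes a linear bound when the query dimension grows. The next theorem gives the exact order in each fixed dimension.

**Theorem 2** (Sharp shared-query complexity). *Fix $n\ge3$. The maximum complexity of a pair image, over signed shared-query domains of dimension $n$ with $m$ candidates, is*

$$\Theta\big(m^{(n+1)/2}\big)\ \text{ for odd } n,\qquad \Theta\big(m^{n/2}\alpha(m)\big)\ \text{ for even } n.$$

*The constants depend on $n$, and the lower bounds hold on the cube (2). Moreover, for every $t\ge1$ some such domain with $n=2t+1$ and $m=3t+4$ has a pair image of complexity at least $2^{t-1}$.*

Up to scaling, the cube (2) is a closed cell of a uniform query quantizer.

**Where the parity comes from.** The boundary of $\mathcal J$ is covered by projections of the $N=O(m^{\lceil n/2\rceil})$ vertices and edges of one polyhedron. Proposition 1 reduces it to a constant number of envelopes of these projections, which gives $O(N\alpha(N))$. Each envelope can also be described by $O(m^{\lfloor n/2\rfloor})$ slabs in which only $m$ lines compete. For odd $n$ this second count is $O(m^{(n+1)/2})$, and the extra factor disappears (Appendix A).

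**Realizing the extra factor.** For even $n$ we need polynomially many copies of a complicated envelope, using only $O(m)$ parameters. We store $k$ segments whose envelope has $\Omega(k\alpha(k))$ edges as tiny edges of one convex polygon along a parabola. The maximum candidate selects one of $k$ sheared shifts of this polygon. Each of $k$ windows then sees all $k$ segments, which gives $\Omega(k^2\alpha(k))$ in dimension four. Every two further dimensions fold the pattern $k$ more times (Appendix B).

Although the boundary can be exponentially large, the number of holes cannot.

**Theorem 3** (Sharp order for holes). *For every signed domain with $m$ candidates, each pair image has at most $4m^2$ holes. For every $k\ge3$, some signed shared-query domain with $m=2k+2$ and $n=\lceil\log_2k\rceil+1$ has a pair image with at least $\binom{k-1}{2}$ holes.*

The example above proves the lower bound. For the upper bound, the sets $D_{ah}$ in (3) can never close a hole from the northeast. Each hole of $\mathcal J$ is closed instead by a pair $E_a,F_h$, and each pair closes at most one hole (Appendix C).

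**Theorem 4** (Maximality of zones). *Fix $s\ge0$.*

*(a) Let a signed domain be the intersection of a bounded octagon with at most $s$ linear inequalities that together involve at most $s$ coordinates. Its pair images have complexity $O(m^2)$, with a constant depending only on $s$.*

*(b) Let $c_1,\dots,c_s$ be nonzero, with $s\ge2$, and suppose that $\sum_{l=1}^sc_lr_l\le0$ is not a multiple of a difference constraint. For every $k\ge1$ there is a bounded zone on $m=2k+s+4$ candidates whose intersection with this inequality is signed and has a pair image of complexity at least $k^2$.*

Adding a bound or a difference to a zone gives another zone. Every other fixed form raises the worst case to $\Theta(m^2)$. Taking $r_1+r_2\le0$ shows that $\Theta(m^2)$ is also the exact order for octagons. Part (a) follows from the hole bound, because all edges of role polygons lie in a constant number of pencils of lines (Appendix D).

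Table 1: Worst-case pair-image complexity for signed domains.

| Domain | Complexity | Source |
|---|---|---|
| Zone | $\Theta(m)$ | Anonymous (2026) |
| Zone and one inequality of another fixed form | $\Theta(m^2)$ | Theorem 4 |
| Octagon | $\Theta(m^2)$ | Theorem 4 |
| Shared query, fixed odd $n\ge3$ | $\Theta(m^{(n+1)/2})$ | Theorem 2 |
| Shared query, fixed even $n\ge4$ | $\Theta(m^{n/2}\alpha(m))$ | Theorem 2 |

**The cost of verification.** Octagons also impose a cost on verifiers that never construct the image. Here each candidate's score is a piecewise-constant function, or *profile*, of its normalized feature.

**Proposition 5** (Cliques in octagons). *From a graph on $N$ vertices one can construct, in $O(N^2)$ operations, a signed octagon on $4N$ candidates with all its bounds tight, nondecreasing profiles with at most two cells, and a set $S$ of $N$ candidates. The set $S$ is the top-$N$ set throughout the octagon if and only if the graph has no 4-clique.*

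Assume the hypothesis that combinatorial 4-clique detection needs $N^{4-o(1)}$ time (see Abboud et al., 2018). A combinatorial verifier for octagons then needs $m^{2-o(1)}$ time per selected–outsider pair in the worst case, even after closure.

## 4 RELATED WORK

**Verification through shared normalization.** Anonymous (2026) introduces the pair image and proves the linear bound through factored role caps, which (3) generalizes. That paper also notes that verification over any rational polytope reduces to polynomially many linear programs. It gives no bound on the image for such domains. Other work bounds softmax (Wei et al., 2023) or propagates zonotopes through layer normalization (Duong et al., 2026). Those methods compute enclosures, whereas we count features of the exact image.

**Unions and envelopes.** A union of $M$ compact convex sets in the plane has $O(M^2)$ holes, by a theorem of Kovalev (see Aronov et al., 2017). A union of $M$ convex polygons with $N$ edges in total has worst-case complexity $\Theta(M^2+N\alpha(M))$ (Aronov & Sharir, 1997). For $m(m-1)$ role polygons, these give $O(m^4)$ in Theorems 3 and 4, and $O(m^4+m^{\lceil n/2\rceil}\alpha(m))$ in Theorem 2. The last bound agrees with ours for even $n\ge8$ and is weaker in every other dimension. Our even-dimensional example uses the segments of Wiernik & Sharir (1988). Repeating them along a convex curve follows the idea of Aronov and Sharir's lower bound. The new difficulty is to generate all copies from $O(m)$ affine functions in the given dimension.

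**Projections of polytopes.** Amenta & Ziegler (1999) show that a planar projection of a $d$-polytope with $m$ facets can have $\Theta(m^{\lfloor d/2\rfloor})$ vertices. Our folding step is a version, on a parabola, of the reflection constructions of Ben-Tal & Nemirovski (2001) and Kaibel & Pashkovich (2011). It is also related to the sawtooth expansion of $x^2$ (Yarotsky, 2017). A single projection is convex, so it has neither holes nor an inverse Ackermann factor.

## 5 CONCLUSION AND LIMITATIONS

Linear pair-image complexity does not survive one inequality of a new form, or an exact shared query of dimension three. The factored role structure does extend to convex domains. It yields the tight orders in Table 1 and a quadratic bound on holes.

All results assume exact arithmetic and a domain without constant vectors. The examples are finely tuned, their document vectors need not have unit length, and they say nothing about typical embeddings. The size bounds limit verifiers that construct the image, while verification by linear programming remains polynomial. The hole example uses logarithmic query dimension, and we do not determine the leading constant in Theorem 3.

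## REPRODUCIBILITY STATEMENT

No result relies on computation or experiments. The appendices complete all proofs, which have not been machine-checked.

## SUPPLEMENT GUIDE

Appendices A and B prove Theorem 2, Appendix C completes Theorem 3, and Appendix D proves Theorem 4 and Proposition 5. We use three published results.

1. A pointed polyhedron of fixed dimension $d$ with $M$ facets has $O(M^{\lfloor d/2\rfloor})$ faces (McMullen, 1970).
2. The lower envelope of $M$ segments has complexity $O(M\alpha(M))$ (Hart & Sharir, 1986).
3. Some $M$ segments have a lower envelope with $\Omega(M\alpha(M))$ edges (Wiernik & Sharir, 1988).

## A SHARED QUERIES: THE UPPER BOUND

### A.1 REDUCTIONS

Consider a point of the diagonal $x=y$ that is not an endpoint of the intersection of any role polygon with the diagonal. Near that point, each role polygon is empty, the diagonal, a half-plane bounded by it, or the plane. The point is therefore not a vertex. At most $2m^2$ vertices lie on the diagonal, and by (1) it remains to bound the complexity of $\mathcal J$.

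The cone defining $X$ has dimension at most $n$ and at most $2^n$ generators. Hence $X$ has dimension at most $n-1$ and $O(1)$ facets. Since $\|p\|_\infty\le1+f(p)+g(p)$, intersecting $X$ with a large simplex in its affine hull leaves $\mathcal J$ unchanged near all its vertices. We may thus assume that $X$ is a nonempty polytope with $O(1)$ vertices and facets.

By result 1, the polyhedron

$$\Pi=\{(p,u,v):p\in X,\ u\ge f(p),\ v\ge g(p)\}$$

has $O(N)$ faces, where $N=m^{\lceil n/2\rceil}$. Its projection $A$ has complexity $O(N)$. The epigraphs of $f$ and $g$ each have $O(V)$ vertices, where $V=m^{\lfloor n/2\rfloor}\ge m$.

We also need a *slab principle*. Suppose that $O(1)$ closed polygonal sets have $T$ vertices in total, and each meets every vertical line in an interval. Then any set formed from them by unions and intersections has complexity $O(T+1)$. To see this, draw vertical lines through all their vertices and vertical edges. Each open slab meets $O(1)$ edges, so each slab and each drawn line contains $O(1)$ new vertices.

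### A.2 A CONSTANT NUMBER OF MONOTONE SETS

For vertices $e,e'$ of $X$, possibly equal, define three sets of points $(u,v)$.

- $E^e$: some $p$ with $g(p)\le v$ is joined to $e$ by a path in $\{f\ge u\}$.
- $F^{e'}$: some $p'$ with $f(p')\le u$ is joined to $e'$ by a path in $\{g\ge v\}$.
- $D^{ee'}$: some $w\in[e,e']$ has $f\ge u$ on $[e,w]$ and $g\ge v$ on $[w,e']$.

We claim that

$$\mathcal J=\bigcup_{e,e'}\,(A\cap E^e)\cap(A\cap F^{e'})\cap D^{ee'}.\tag{4}$$

The inclusion $\supseteq$ is Proposition 1, with paths through $e$ and $e'$.

For $\subseteq$, let $(u,v)=(f(p),g(p))=(f_a(p),g_h(p))$. The image of $X$ under $(f_a,g_h)$ is a convex polygon, and some point of its boundary lies weakly northeast of $(u,v)$. That point is the image of a point $w$ on a segment between two vertices of $X$. Let $e$ be an endpoint maximizing $f_a$, and $e'$ an endpoint maximizing $g_h$. If $e=e'$, replace $w$ by $e$. Then $(u,v)\in D^{ee'}$. The segments $[p,e]$ and $[p,e']$ show that $(u,v)\in E^e\cap F^{e'}$, and $p$ shows that $(u,v)\in A$. This proves (4).

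Each of $A,E^e,F^{e'},D^{ee'}$ is closed upward or downward, so all factors in (4) have interval vertical fibers. The set $D^{ee'}$ lies southwest of the monotone chain

$$w\mapsto\Big(\min_{[e,w]}f,\ \min_{[w,e']}g\Big),$$

and has complexity $O(m)$. By the slab principle and the symmetry between $f$ and $g$, it suffices to bound the complexity of $A\cap E^e$.

### A.3 THE TWO COUNTS

The set $\{f\ge u\}$ is the union of the convex caps $\{f_a\ge u\}$, which shrink as $u$ grows. Cap $a$ is nonempty and joined to $e$ exactly when a chain of consecutively intersecting caps leads from it to a cap containing $e$. By compactness, this holds on a closed half-line $u\le\theta_a$. Hence

$$E^e=\bigcup_a\big(E_a\cap\{u\le\theta_a\}\big).$$

**Odd dimensions.** Put $\psi_a(v)=\max\{f_a(p):g(p)\le v\}$ for $v\ge\min g$. On this range, $E^e$ is given by

$$u\le\max_a\min\{\psi_a(v),\theta_a\}.$$

Each $\psi_a$ is nondecreasing and is the upper boundary of the image of the epigraph of $g$ under $(p,v)\mapsto(v,f_a(p))$. Its breakpoints are therefore among the $O(V)$ vertex heights of that epigraph, which do not depend on $a$. Truncation at $\theta_a$ adds at most one breakpoint for each $a$.

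Between consecutive breakpoints we have a maximum of $m$ affine functions. Thus $E^e$ has complexity $O(mV)$. For odd $n$ we have $mV=N$, and the slab principle gives complexity $O(N)$ for $A\cap E^e$.

**Even dimensions.** Let $\mathcal J_{ah}$ be the projection of the bounded face $\{u=f_a(p),\ v=g_h(p)\}$ of $\Pi$. Then $A\cap E^e$ is the upward closure of

$$\bigcup_{a,h}\big(\mathcal J_{ah}\cap\{u\le\theta_a\}\big).$$

Every point of this closure lies in $A\cap E^e$ by definition. Conversely, let $o$ and $p$ witness that $(u,v)$ lies in $A$ and $E^e$. Move $p$ straight toward $o$ until $f=u$ first holds. The point stays in $\{f\ge u\}$ and keeps $g\le v$, so its role $(a,h)$ has $u\le\theta_a$.

The lower boundary of $\mathcal J_{ah}$ is covered by projections of vertices and edges of its face. Clip each such projection at the largest $\theta_a$ among the role faces containing that vertex or edge. The lower boundary of $A\cap E^e$ is the lower envelope of the resulting $O(N)$ segments and points. By result 2, its complexity is $O(N\alpha(N))=O(m^{n/2}\alpha(m))$. □

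## B SHARED QUERIES: THE LOWER BOUNDS

### B.1 FROM VALUE FUNCTIONS TO PAIR IMAGES

**Lemma 6** (Realization). *Let $P\subseteq[0,1]^{n-1}$ be cut out by $\ell_1$ affine inequalities $\rho_l\le0$. Let $f_0$ and $g$ be maxima of $\ell_2$ and $\ell_3$ affine functions. Suppose that*

$$\Phi(u)=\max\{g(\xi):\xi\in P,\ f_0(\xi)\le u\}$$

*is defined, continuous and piecewise affine on an open interval of positive numbers, with at least $L$ breakpoints there. Then some signed shared-query domain on the cube (2), with $\ell_1+\ell_2+\ell_3+2$ candidates, has a pair image of complexity at least $L/2$.*

*Proof.* Put $f_R=\max\{f_0,R\rho_1,\dots,R\rho_{\ell_1}\}$ on the whole unit cube, and $\Phi_R(u)=\max\{g:f_R\le u\}$. For $u>0$, the compact sets $\{f_R\le u\}$ decrease to $P\cap\{f_0\le u\}$ as $R\to\infty$. Hence $\Phi_R\to\Phi$ pointwise.

Choose $L$ triples of points, in disjoint intervals, on which $\Phi$ is not affine. For large $R$, the function $\Phi_R$ is not affine on any of these triples. It therefore fails to be locally affine at $L$ or more points.

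Suppose the joint range of $(f_R,g)$ has $T$ vertices. Between consecutive vertex abscissae, its upper boundary is a single segment. The function $\Phi_R$ is the running maximum of this boundary, so it has at most one break in each such interval, and it is constant after the last abscissa. Thus $L\le2T$. The construction in Section 2 realizes this joint range, and (1) preserves vertices. □

### B.2 FOLDING A PARABOLA

Fix an integer $k\ge2$ and let $\Lambda(x)=\operatorname{dist}(x,2\mathbb Z)$. A *seed* is a convex piecewise-affine function $\varphi$ on $[0,1]$ with all slopes in $(0,2)$. Define

$$Y_t^\varphi(x)=x^2+k^{-2t}\big(\varphi(s)-s^2\big),\qquad s=\Lambda(k^tx).$$

For $b=0,\dots,k$, put $\beta_b=b\bmod2$ and

$$L_b(x,s)=2bkx-b^2+\beta_b(1-2s)=(kx)^2-s^2-(kx-b)^2+(s-\beta_b)^2.$$

Consider the following linear system, with all $x_l\in[0,1]$:

$$y_0\ge\varphi(x_0),\qquad k^2y_l\ge y_{l-1}+L_b(x_l,x_{l-1})\quad(1\le l\le t,\ 0\le b\le k).\tag{5}$$

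**Lemma 7** (Folding). *If $\varphi$ is a seed, so is $Y_t^\varphi$, and (5) implies $y_t\ge Y_t^\varphi(x_t)$. For each $x_t$, equality is attained by the solution $x_l=\Lambda(k^{t-l}x_t)$, $y_l=Y_l^\varphi(x_l)$. If $\varphi(0)=0$ and $\varphi(1)=1$, this solution lies in the unit cube.*

*Proof.* The case $t=0$ is immediate. Let $t=1$. On $b<kx<b+1$, the slope of $Y_1^\varphi$ is $(2b+\varphi'(s))/k$ for even $b$ and $(2b+2-\varphi'(s))/k$ for odd $b$. It is nondecreasing in $x$ and lies in $(2b/k,(2b+2)/k)$. So $Y_1^\varphi$ is a seed.

Put $s=\Lambda(kx_1)$. Since $\Lambda$ is 1-Lipschitz, $|s-\beta_b|\le|kx_1-b|$. Equality holds for two consecutive integers enclosing $kx_1$. Thus $L_b(x_1,s)\le(kx_1)^2-s^2$ for all $b$, with equality for one even and one odd index. This proves that the stated solution is feasible.

If $x_0\ge s$, use the even index and the fact that $\varphi$ increases. If $x_0\le s$, use the odd index and the fact that $\varphi(x)-2x$ decreases. Either way, $k^2y_1\ge\varphi(s)+(kx_1)^2-s^2$.

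The identity $\Lambda(k^{t-1}\Lambda(kx))=\Lambda(k^tx)$ shows that one fold of $Y_{t-1}^\varphi$ is $Y_t^\varphi$, so induction proves the general case. Under the last hypothesis, every $Y_l^\varphi$ increases from $0$ to $1$. □

Write $\kappa=k^t$ from now on.

### B.3 ODD DIMENSIONS

Let $n=2t+1$ with $t\ge1$. Take $\varphi(s)=s$. Then $Y=Y_t^\varphi$ is affine on each interval $[b/\kappa,(b+1)/\kappa]$.

Use the $2t$ variables $x_0,\dots,x_t,y_1,\dots,y_{t-1}$, and set $y_0=x_0$. Let $P$ be defined by the inequalities (5) with $1\le l<t$. Choose a convex 1-Lipschitz function $\chi$ on $[0,1]$ with exactly $k$ affine pieces, and put

$$f_0=k^{-2}\Big(y_{t-1}+\max_bL_b(x_t,x_{t-1})\Big),\qquad g=x_t+\frac{\chi(x_0)}{5\kappa^2}.$$

At a point of $P$, set $y_t=f_0$. Replacing each $y_l$ by $y_l\pm\frac12k^{-2l}x_0$ gives a solution of (5) for the seed $(1\pm\frac12)s$. Lemma 7, applied with both signs, yields

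$$|x_0-\Lambda(\kappa x_t)|\le2\kappa^2\big(f_0-Y(x_t)\big).$$

Suppose $f_0\le Y(x)$ with $0<x<1$. Then $x_t\le x$. Since $Y$ is 2-Lipschitz,

$$|x_0-\Lambda(\kappa x)|\le(4\kappa^2+\kappa)(x-x_t)\le5\kappa^2(x-x_t).$$

This bounds $g$ from above, and the solution in Lemma 7 with $x_t=x$ attains the bound:

$$\Phi(Y(x))=x+\frac{\chi(\Lambda(\kappa x))}{5\kappa^2}.$$

Each of the $\kappa$ affine pieces of $Y$ therefore contributes $k-1$ breakpoints. Lemma 6 gives complexity at least $k^t(k-1)/2$ with $m=t(k+1)+k+2$. For fixed $t$ this is $\Omega(m^{(n+1)/2})$. Taking $k=2$ gives $2^{t-1}$ with $m=3t+4$. □

### B.4 EVEN DIMENSIONS

Let $n=2t+4$ with $t\ge0$.

**Storing the segments.** By result 3, there are segments $\sigma_0,\dots,\sigma_{k-1}\subset[0,1]^2$ whose lower envelope has $e_k=\Omega(k\alpha(k))$ edges. After a small perturbation, none is vertical and no two are collinear. Put $c_l=l/(2k)$ and, for $0<\eta<1/(2k)$,

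$$T_l(\xi,\zeta)=\big(c_l+\eta\xi,\ c_l^2+2c_l\eta\xi+\eta^2\zeta\big).$$

Let the graph of $\varphi$ be the polygonal path from $(0,0)$ to $(1,1)$ through the segments $T_l(\sigma_{l\bmod k})$, for $l=1,\dots,2k-1$. It has $4k-1$ pieces. As $\eta\to0$, their slopes tend to

$$c_0+c_1<2c_1<c_1+c_2<\dots<c_{2k-1}+c_{2k},$$

all in $(0,2)$. So $\varphi$ is a seed for small $\eta$.

For $\xi\in[0,1]$, define $\zeta_l(\xi)$ by requiring $T_l(\xi,\zeta_l(\xi))$ to lie on this graph. Equivalently,

$$\varphi(s)-s^2=\eta^2\big(\zeta_l(\xi)-\xi^2\big)\qquad\text{at } s=c_l+\eta\xi.\tag{6}$$

The graph of $\zeta_l$ is $\sigma_{l\bmod k}$, extended to the left and right with slopes tending to $-\infty$ and $+\infty$ as $\eta\to0$.

Under each envelope edge, choose a short closed interval that contains no abscissa of a segment endpoint. For small $\eta$, the minimum of any $k$ consecutive functions $\zeta_l$ agrees with the envelope on all these intervals. It then has at least $e_k-1$ breakpoints in $(0,1)$. Fix such an $\eta$, and put $Y=Y_t^\varphi$.

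**Selecting a shift.** Put $\tau_h=h/(2k\kappa)$ for $0\le h<k$. Choose $0<w_0<\dots<w_{k-1}<1$ with strictly decreasing gaps. There is then an increasing convex function $\omega$ on $[0,1]$ with $k+1$ affine pieces, breakpoints $w_h$, and values $\omega(w_h)=\tau_h$.

Let $\lambda_h\le\omega$ be affine, with equality only at $w_h$. The gap $\omega-\lambda_h$ grows at least linearly in $|w-w_h|$, and $\omega$ is Lipschitz. So some constant $M\ge3$ satisfies, for every $h$,

$$M\big(\delta-\lambda_h(w)\big)\ge3|\delta-\tau_h|\qquad\text{whenever }\delta\ge\omega(w).\tag{7}$$

Use the $2t+3$ variables $x_0,y_0,\dots,x_t,y_t,w$. Let $P$ be defined by (5), and put

$$f_0=x_t+\omega(w),\qquad g=\max_hg_h,\qquad g_h=M\big(x_t+\lambda_h(w)\big)-y_t-2\tau_hx_t-\tau_h^2.$$

The function $H_h(x)=Y(x)+2\tau_hx+\tau_h^2$ is 3-Lipschitz. Let $\tau_{k-1}<u<1$, and take a point of $P$ with $f_0\le u$. Lemma 7 and (7), with $\delta=u-x_t$, give

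$$g_h\le Mu-3|u-\tau_h-x_t|-H_h(x_t)\le Mu-H_h(u-\tau_h).$$

Equality holds for $x_t=u-\tau_h$, $w=w_h$ and the solution in Lemma 7. Therefore

$$\Phi(u)=Mu-u^2-\min_h\big[Y(u-\tau_h)-(u-\tau_h)^2\big].\tag{8}$$

**Counting breakpoints.** For even $b$ with $0\le b<\kappa$, and for $k\le l<2k$, consider the window

$$u=(b+c_l+\eta\xi)/\kappa,\qquad 0<\xi<1.$$

These $\lceil\kappa/2\rceil k$ windows are disjoint and lie in $(\tau_{k-1},1)$. In each of them, $\Lambda(\kappa(u-\tau_h))=c_{l-h}+\eta\xi$. Equations (6) and (8) give

$$\Phi(u)=\Big[Mu-u^2+(\eta\xi/\kappa)^2\Big]-(\eta/\kappa)^2\min_{0\le h<k}\zeta_{l-h}(\xi).$$

The bracket is affine in $\xi$, so every window contains at least $e_k-1$ breakpoints. Lemma 6 gives complexity $\Omega(k^{t+2}\alpha(k))$ with $m=(t+6)k+t+2$. For fixed $t$ this is $\Omega(m^{n/2}\alpha(m))$, which completes the proof of Theorem 2. □

## C HOLES FOR ARBITRARY CONVEX DOMAINS

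**Reduction to polytopes.** A signed domain is the intersection of a decreasing sequence of signed polytopes. By compactness and continuity, its pair image is the intersection of their pair images. Choose one point in each of finitely many holes. These points eventually lie outside the larger images, and they then lie in distinct holes of those images. It therefore suffices to treat polytopes.

**Bounded components.** Let $G$ be a hole of $\mathcal J$. Every point outside $A$ starts a southwest ray that avoids $A$, so $G\subseteq A$. Let $z$ maximize $u+v$ on the closure of $G$. Choose a disc $\Delta$ about $z$ in which every polyhedron of (3) is empty or agrees with a cone with apex $z$.

For $p\in G$, let $p^\uparrow$ and $p^\to$ be the first points of $\mathcal J$ directly above and directly to the right of $p$. Both lie in the closure of $G$. By the choice of $z$, both tend to $z$ as $p$ does. Fix $p$ so that all three points lie in $\Delta$.

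By (3), $p^\uparrow\in E_a\cap F_{h'}\cap D_{ah'}$ for some $a,h'$. The last two sets are closed downward. The segment $[p,p^\uparrow)$ lies in $A\setminus\mathcal J$, so it must avoid $E_a$. Symmetrically, there is an $h$ with $p^\to\in F_h$ such that $[p,p^\to)$ avoids $F_h$. Since $E_a$ is closed leftward and $F_h$ downward, both half-open segments avoid $E_a\cup F_h$. We show that $(a,h)$ determines $G$.

Both $E_a$ and $F_h$ meet $\Delta$, so both contain $z$. The closed northwest quadrant at $z$ lies in $E_a$, and the closed southeast quadrant lies in $F_h$. By maximality, $p$ is not in the open northeast quadrant. Hence $p$ lies in the open southwest quadrant, and $p^\uparrow,p^\to$ lie in its closure.

Let $W$ be the open sector at $z$ between the rays through $p^\uparrow$ and $p^\to$. Every ray of $W$ meets one of the two half-open segments. Since all sets are cones in $\Delta$, the set $W\cap\Delta$ lies in $G$ and avoids $E_a\cup F_h$. By convexity, the rest of the southwest quadrant in $\Delta$ lies in $E_a\cup F_h$. Thus $z,a,h$ determine $W$, and hence $G$.

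It remains to recover $z$. Suppose the tangent cones of $E_a$ and $F_h$ at $z$ share a point with some coordinate smaller than that of $z$. The open ray from $z$ through $p$ contains a point with the same value of that coordinate. That point is weakly above or left of the shared point, or weakly below or right of it. It therefore lies in one of the two cones, a contradiction. By convexity, $z$ is the coordinatewise least point of $E_a\cap F_h$. So $(a,h)$ determines $G$, and $\mathcal J$ has at most $m^2$ holes.

**The remaining components.** For large $R$, the line $u+v=R$ meets every unbounded component of the complement of $\mathcal J$. Indeed, one component contains the exterior of the nonnegative quadrant, and the finitely many others lie inside that quadrant. The line meets $\mathcal J$ in at most one interval per role. There are thus at most $m(m-1)+1\le m^2$ unbounded components.

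The strip $-1<u+v<0$ avoids $\mathcal J$, so restricting to $u+v>-1$ does not change the number of components. By (1), the complement of $\mathcal Q_{ij}$ has at most $2m^2$ components on each side of the diagonal. Every hole is open and contains at least one of them. This gives the bound $4m^2$. □

## D OCTAGONS AND ADDITIONAL INEQUALITIES

### D.1 PROOF OF THEOREM 4(a)

**The edges lie in few pencils.** A *pencil* is the set of lines through one point, possibly at infinity. Fix a feasible role $(a,h)$. Add the inequalities $r_a\le r_v\le r_h$ to the octagon, together with four new variables equal to $r_i,r_j,r_a,r_h$. Project onto these four variables and the at most $s$ special coordinates.

Fourier–Motzkin elimination preserves octagonal form. The result is a bounded octagon, which we describe by the full list of octagonal inequalities. Append the extra inequalities. The coefficient matrix is now independent of the role.

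Change variables and eliminate everything except $(r_i-r_a,\ r_j-r_a,\ r_h-r_a)$. The multipliers depend only on the matrix. We obtain $O(1)$ inequalities $\ell_\mu\le b_\mu$, in which the linear forms $\ell_\mu$ are independent of the role. Include a valid bound $r_h-r_a\le R$ among them. Every feasible range is positive, so the role polygon is

$$\{(x,y):\exists\lambda\quad \ell_\mu(x,y,1)\le\lambda b_\mu\ \text{ for all }\mu\}.$$

Here $1\le\lambda R$ forces the reciprocal range $\lambda$ to be positive. Eliminating $\lambda$ combines at most two forms at a time. All boundary lines of all role polygons therefore lie in $O(1)$ fixed pencils.

**Counting vertices.** Enclose $\mathcal Q_{ij}$ in a large open square. By Theorem 3, its complement in the square has $O(m^2)$ components. The role polygons have $O(m^2)$ vertices in total. From each, cut vertically up and down through the complement until reaching $\mathcal Q_{ij}$ or the square. Each cut adds at most one component, so $O(m^2)$ cells result.

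Apart from the corners of the square, every boundary point of a cell is interior to a segment that avoids all cells. At a role-polygon vertex, the cuts supply such a segment. All interior angles are thus at most $\pi$, and every cell is convex.

A convex polygon has at most two sides in any pencil. Including the horizontal and vertical pencils, each cell has $O(1)$ corners. Near a point that is not a role-polygon vertex, $\mathcal Q_{ij}$ is a union of lines and half-planes through that point. If such a point is a vertex of $\mathcal Q_{ij}$, it is a corner of a cell. The total is $O(m^2)$. □

### D.2 PROOF OF THEOREM 4(b)

**Reducing the inequality to three terms.** Put $r_0=0$ and $c_0=-\sum_{l=1}^sc_l$. By hypothesis, at least three of $c_0,\dots,c_s$ are nonzero. Negating all raw values preserves zones and reflects the pair image. We may therefore assume that at least two coefficients are positive.

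Introduce new candidates $i,j,p,p'$ and $a_\mu,h_\nu$ for $0\le\mu,\nu<k$. For $l\in\{0,\dots,s\}$, impose $r_l=r_p$ if $c_l<0$, impose $r_l=r_{p'}$ for one index with $c_l>0$, and impose $r_l=r_i$ for all other indices. These are zone constraints. The one for $l=0$ only fixes the common translation, and the others create copies that do not affect the extrema.

Measure all raw values relative to $r_i$. The extra inequality becomes

$$r_p\ge\theta r_{p'}\qquad\text{for some }\theta\in(0,1).$$

**The zone.** For small $\varepsilon>0$, put $\tau_{\mu\nu}=\varepsilon(\mu+k\nu)$ and impose

$$\begin{gathered}r_j=1,\qquad |r_p|\le1,\qquad |r_{p'}|\le1,\qquad r_{h_\nu}-r_{a_\mu}\le7-\tau_{\mu\nu},\\ r_p-3-\varepsilon\mu\le r_{a_\mu}\le0,\qquad 1\le r_{h_\nu}\le r_{p'}+4+\varepsilon k\nu/\theta.\end{gathered}$$

These difference constraints define a bounded signed zone. Write $\min r=-3-u$ and $\max r=4+v$, which translates the coordinates of $\mathcal J$. If $|u|,|v|<1$, the extrema are attained by some $a_\mu$ and $h_\nu$. Then $u\le\varepsilon\mu-\theta r_{p'}$ and $\theta v\le\theta r_{p'}+\varepsilon k\nu$. So $(u,v)$ lies in the wedge

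$$u+\theta v\le\tau_{\mu\nu},\qquad u+v\le-\tau_{\mu\nu}.\tag{9}$$

The apex $(u,v)$ of this wedge has coordinates $O(\varepsilon)$. For small $\varepsilon$ it is attained by

$$r_{p'}=v-\varepsilon k\nu/\theta,\qquad r_p=\theta r_{p'},\qquad r_{a_\mu}=-3-u,\qquad r_{h_\nu}=4+v,$$

with every other $a$-candidate at $0$ and every other $h$-candidate at $1$.

The $k^2$ numbers $\tau_{\mu\nu}$ are distinct, so no apex lies in another wedge (9). Near each apex, the image contains the apex and lies in a wedge of angle less than $\pi$. All $k^2$ apexes are therefore vertices. □

### D.3 PROOF OF PROPOSITION 5

Take four copies $V_1,\dots,V_4$ of the vertex set. Give each candidate $v$ a parameter $t_v\in[0,1]$. Its raw value is $-t_v$, $1+t_v$, $4-t_v$ or $5+t_v$, according to its copy. Impose $t_v+t_w\le1$ whenever $v,w$ lie in different copies and represent equal or nonadjacent vertices.

This is a signed octagon. Each tight bound on $\pm t_v\pm t_w$ is attained by a zero–one vector with at most two ones, so it can be found in constant time.

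Let $S=V_3$. A candidate in $V_3$ scores $0$ if its normalized value is at most $4/7$, and $2$ otherwise. A candidate in $V_2$ scores $1$ if its normalized value is at least $3/7$, and $-1$ otherwise. All other scores are $-1$. The top-$N$ set differs from $S$ exactly when $z_i\ge3/7$ and $z_j\le4/7$ for some $i\in V_2$ and $j\in V_3$.

The extrema are always attained by some $a\in V_1$ and $h\in V_4$. Hence

$$z_j-z_i=\frac{3-t_i-t_j}{5+t_a+t_h}\ge\frac17,$$

with equality only if $t_a=t_i=t_j=t_h=1$. A changed set therefore gives a 4-clique. Conversely, given a 4-clique, set $t=1$ for its four vertices, one in each copy, and $t=0$ elsewhere. This vector is feasible and gives $z_i=3/7$ and $z_j=4/7$. □
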